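\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Entropy Power Inequality with shared entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality bounds from below the entropy of the sum of two independent random variables.
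We determine its optimal form when the two variables are instead the outcomes of local measurements on a pure entangled state, and the entropy of each is conditioned on all the quantum systems of the other parties.
We assume finite second moments and finite local von Neumann entropies.
The entropy power of the sum is at least $e/\pi$ times the sum of the conditional entropy powers, and the constant $e/\pi$ is optimal.
More generally, we compute the infimum of the entropy of the sum for any assigned values of the two conditional entropies, and we show that quantum Gaussian states approach it.
We apply the inequality to the quadratic Gaussian CEO problem with two terminals, classical messages and arbitrary finite-dimensional shared entanglement.
At any distortion, entanglement saves at most $\log_2(\pi/e)\approx0.209$ bits per sample in sum rate.
This saving is achieved in the limit of minimum distortion, where we also determine the saving for every weighted sum rate.
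\end{abstract}

\section{Introduction}
The entropy power of a random variable $X$ with values in $\R^n$ and Shannon differential entropy $S(X)$ is
\begin{equation}
N(X)=\frac{1}{2\pi e}\exp\frac{2S(X)}{n}\;,
\end{equation}
i.e., the variance of each component of a white Gaussian vector with the same entropy.
Conditional entropy powers are defined in the same way.
The Entropy Power Inequality \cite{shannon,stam} states that $N(X+Y)\ge N(X)+N(Y)$ whenever $X$ and $Y$ are independent.
Equivalently, for any $0<\lambda<1$,
\begin{equation}\label{eq:clEPI}
S(X+Y)\ge\lambda\,S(X)+(1-\lambda)\,S(Y)+\frac n2\,h(\lambda)\;,
\end{equation}
where $h(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$.

The conditional version of this inequality determines the rate region of the quadratic Gaussian CEO problem \cite{oohama,ptr,egk}.
There, separate encoders compress noisy observations of a Gaussian signal, and a decoder estimates the signal from their messages.
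The inequality applies because the observations remain independent given the signal and the messages.

De Palma \cite{depalma} proved that the conditioning system can be quantum: if $X$ and $Y$ have finite second moments, the state of the quantum system $M$ depends continuously on their values, and $I(X:Y|M)=0$, then
\begin{equation}\label{eq:DP}
N(X+Y|M)\ge N(X|M)+N(Y|M)\;.
\end{equation}
The main application proposed in \cite{depalma} is to converse theorems for distributed source coding with entangled encoders, starting with the CEO problem with two terminals.
However, if the encoders are entangled with each other, their observations need not be independent given the signal and the messages.
What survives the conditioning is a weaker property: the observations can be generated by local measurements on a shared quantum state.

This leads to the following problem.
Two parties share a pure state of the quantum systems $A$ and $B$, and measure them with outcomes $X$ and $Y$.
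Given $S(X|B)$ and $S(Y|A)$, how small can $S(X+Y)$ be?
For product states the answer is \eqref{eq:clEPI}.
For entangled states \eqref{eq:clEPI} fails, since weak two-mode squeezing creates an anticorrelation of order $\varepsilon$ between the outcomes and lowers the conditional entropies only by $O(\varepsilon^2\ln\frac1\varepsilon)$.

\subsection{Our contribution}
We solve this problem exactly.
For $0<\lambda<1$, let
\begin{equation}\label{eq:Delta}
\Delta(\lambda)=\ln\frac\pi e+\frac1\kappa\ln\frac{\Gamma\left(\kappa+\frac12\right)}{\sqrt{2\pi}\left(\kappa/e\right)^\kappa}\;,\qquad\kappa=\frac{1}{|4\lambda-2|}\;,
\end{equation}
with $\Delta(\frac12)=\ln\frac\pi e$.
Let $X$, $Y$ and $Z$ be the outcomes of measurements on the three parts of a pure state of $ABM$.
We assume that $S(A)$ and $S(B)$ are finite, and that $X$ and $Y$ take values in $\R^n$ and have finite second moments.
We prove that (Theorem \ref{thm:EPI})
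\begin{equation}\label{eq:main}
S(X+Y|Z)\ge\lambda\,S(X|BM)+(1-\lambda)\,S(Y|AM)+\frac n2\left(h(\lambda)-\Delta(\lambda)\right)\;.
\end{equation}
In particular,
\begin{equation}\label{eq:epi}
N(X+Y|Z)\ge\frac e\pi\left(N(X|BM)+N(Y|AM)\right)\;.
\end{equation}
All these constants are optimal.
For any assigned values of the two conditional entropies, the best of the bounds \eqref{eq:main} is approached by quadrature measurements on quantum Gaussian states, with $M$ trivial (Theorem \ref{thm:opt}).

We then consider the CEO problem with two terminals and classical messages, where the encoders and the decoder share any finite-dimensional state (Theorem \ref{thm:CEO}).
We prove an outer bound to the rate region, which implies that entanglement never saves more than $\frac12\ln\frac\pi e$ nats per sample for each encoder.
When the distortion tends to its minimum the bound becomes tight: the saving in the weighted rate $\lambda R_1+(1-\lambda)R_2$ tends to $\Delta(\lambda)/2>0$.
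Hence the classical rate region is not a converse for entangled encoders, and \eqref{eq:main} gives the exact correction at high resolution.
We do not determine the rate region at a fixed distortion.

The Entropy Power Inequalities for bosonic systems \cite{ks,koenig,dpt,dph} require independent or conditionally independent inputs, and so do the bounds for binary variables of \cite{hr} and the Entropy Photon-number Inequality, whose proof was recently announced \cite{epni}.
Classical inequalities for dependent variables, such as \cite{johnson}, need hypotheses on the joint distribution.
In \eqref{eq:main} the dependence is arbitrary, and enters only through the conditional entropies.
Our inequality does not contain \eqref{eq:DP}, which has a better constant under a stronger hypothesis and does not require $M$ to be measured (see Remark \ref{rem:M}).
Entanglement between senders is known to help in the computation of modular sums \cite{bdht} and in suitably constructed multiple access channels \cite{lals,pdb,yj}.

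Our proof has three steps.
First, we use the heat semigroup, as in \cite{stam,depalma}, to bound a quantum conditional entropy by an average over a family of conditional variances, one for each operator ordering.
Second, we compare these variances with the variance of $X+Y$ in the Schmidt basis of the state; the Gamma function arises from the optimal weights in this comparison.
Third, we replace the variance of $X+Y$ by its entropy power.
This last step follows the proof of \eqref{eq:clEPI} by Verd\'u and Guo \cite{vg}, but the noises added to $X$ and $Y$ are themselves generated from an entangled state.

In \autoref{sec:setup} we fix the setting.
In \autoref{sec:maxent} and \autoref{sec:var} we carry out the first two steps, and in \autoref{sec:EPI} we prove the Entropy Power Inequality and its optimality.
The CEO problem is treated in \autoref{sec:CEO}, and \autoref{sec:concl} lists what remains open.

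\section{Random variables measured on an entangled state}\label{sec:setup}
\subsection{Conditional entropy}
All Hilbert spaces are separable, and all classical random variables take values in Euclidean spaces.
The letter $G$ denotes a standard normal vector independent of the variable it is added to and of the conditioning systems.
We write $\mmse(X|U)=\E\left\|X-\E[X|U]\right\|^2$.

Let $X$ have finite second moment and be correlated with a quantum system $Q$ with finite entropy, and let $\rho(x)$ be the state of $Q$ given $X=x$.
As in \cite{depalma}, we set
\begin{equation}\label{eq:defS}
S(X|Q)=S(X)+\E\,S(\rho(X))-S(Q)\;.
\end{equation}
This quantity lies in $[-\infty,\infty)$, with $S(X)=-\infty$ if $X$ has no density.
Conditioning on a further classical variable means averaging over its values.
We will freely use the chain rule, the identity $S(LX|Q)=S(X|Q)+\ln|\det L|$ for an invertible matrix $L$, and the data-processing inequality, which states that a channel applied to the conditioning systems cannot decrease a conditional entropy \cite{furrer}.
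For a variable with finitely many values, $S$ denotes the discrete entropy.

In \autoref{sec:CEO} we will need the following case of \eqref{eq:DP}: if $Q$ is finite-dimensional and $t>0$,
\begin{equation}\label{eq:DPG}
N\left(\left.X+\sqrt t\,G\right|Q\right)\ge N(X|Q)+t\;.
\end{equation}
No continuity hypothesis is needed here.
Indeed, we can first add to $X$ a part of the noise with variance $\varepsilon$, which makes the state of $Q$ continuous and does not decrease $N(X|Q)$, then apply \eqref{eq:DP} and let $\varepsilon\to0$.
For classical $Q$, \eqref{eq:DPG} follows from the classical conditional inequality.

\subsection{Local measurements}
\begin{defn}[measured pair]
A \emph{measured pair} in $\R^n$ consists of a pure state $\psi$ of $AB$ with $S(A)=S(B)<\infty$ and of the outcomes $X,\,Y\in\R^n$ of a measurement (POVM) on $A$ and a measurement on $B$, respectively, both with finite second moment.
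\end{defn}
The entropy $S(X|B)$ is computed when only $A$ has been measured, and $S(Y|A)$ when only $B$ has been measured.
By Naimark's theorem, local isometries make both measurements projective without changing these entropies or the distribution of $(X,Y)$.

\subsection{The optimal constants}
For $0<\lambda<1$ and $x,\,y\ge0$ we set
\begin{equation}
c(\lambda)=h(\lambda)-\Delta(\lambda)\;,\qquad\Phi(x,y)=\sup_{0<\lambda<1}e^{c(\lambda)}\,x^\lambda\,y^{1-\lambda}\;.
\end{equation}
With $h$ in place of $c$ the supremum would be $x+y$.
\begin{lem}\label{lem:Delta}
The function $\Delta$ is continuous, and $0<\Delta(\lambda)\le\ln\frac\pi e$.
Hence $\Phi$ is continuous for $x,\,y>0$, and
\begin{equation}\label{eq:Phi}
\frac e\pi\left(x+y\right)\le\Phi(x,y)\le x+y\;.
\end{equation}
\begin{proof}
Let $\Psi=\Gamma'/\Gamma$, and write \eqref{eq:Delta} as $\Delta=\ln\frac\pi e+\eta(\kappa)/\kappa$.
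Stirling's formula gives $\eta(\kappa)\to0$ for $\kappa\to\infty$, and $\eta'(\kappa)=\Psi(\kappa+\frac12)-\ln\kappa>0$.
Therefore $\eta(\kappa)/\kappa$ is negative and strictly increasing.
Its value at $\kappa=\frac12$ is $-\ln\frac\pi e$.
\end{proof}
\end{lem}

\section{The maximum entropy principle with quantum conditioning}\label{sec:maxent}
A classical conditional entropy power is at most the mean square error of any estimator.
With quantum conditioning we let the estimator be an operator, not necessarily self-adjoint, and the square of the error then depends on an ordering.
\begin{defn}[ordered conditional variance]
Let $X$ be a real random variable with finite second moment correlated with the quantum system $Q$.
For $0<s<1$,
\begin{equation}\label{eq:defV}
V_s(X|Q)=\inf_O\E\Tr\rho(X)\left[s\,(X-O)^\dag(X-O)+(1-s)\,(X-O)(X-O)^\dag\right]\;,
\end{equation}
where $O$ ranges over the bounded operators on $Q$.
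\end{defn}
The function $s\mapsto V_s$ is concave and lies between $0$ and $\E X^2$.
Quadratic forms of this type are familiar from Kosaki's formula for the relative entropy \cite{kosaki} and from the theory of monotone metrics \cite{petz}.

\begin{prop}[maximum entropy principle]\label{prop:maxent}
If $S(Q)<\infty$, then
\begin{equation}\label{eq:maxent}
\ln N(X|Q)\le\int_0^1\ln V_s(X|Q)\,\dd s\;.
\end{equation}
\begin{proof}
Suppose first that $Q$ is finite-dimensional.
Restricting to the support of its average state, we can assume that this state is invertible.
For $t>0$ let $\gamma_t$ be the centered Gaussian density with variance $t$, and let $\sigma_t(y)=\E\left[\gamma_t(y-X)\,\rho(X)\right]$.
Then $\partial_t\sigma_t=\frac12\sigma_t''$ and
\begin{equation}
S\left(\left.X+\sqrt t\,G\right|Q\right)=-\int_\R\Tr\left[\sigma_t\ln\sigma_t\right]\dd y-S(Q)\;.
\end{equation}
Since $\E\left[1_{|X|\le r}\,\rho(X)\right]$ is invertible for large $r$, we have $\|\ln\sigma_t(y)\|\le C(1+y^2)$.
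Moreover, $\sigma_t$ and its derivatives are integrable against $1+y^2$.
Both bounds are locally uniform in $t$, so we can differentiate and integrate by parts:
\begin{equation}\label{eq:dB}
\frac{\dd}{\dd t}S\left(\left.X+\sqrt t\,G\right|Q\right)=\frac12\int_\R\Tr\left[\sigma_t'\,(\ln\sigma_t)'\right]\dd y=\frac12\int_0^1J_s\,\dd s\;,
\end{equation}
where, in an eigenbasis of $\sigma_t(y)$ with eigenvalues $p_k$,
\begin{equation}
J_s=\int_\R\sum_{k,l}\frac{\left|(\sigma_t')_{kl}\right|^2}{s\,p_l+(1-s)\,p_k}\,\dd y\;.
\end{equation}
The last equality in \eqref{eq:dB} uses $\frac{\ln p-\ln q}{p-q}=\int_0^1\frac{\dd s}{sq+(1-s)p}$.

For any operator $O$, the error $F(y)=y-O$ satisfies $\int\Tr[\sigma_t'F]\,\dd y=-1$.
The Cauchy--Schwarz inequality then gives
\begin{equation}
1\le J_s\int_\R\sum_{k,l}\left|F_{kl}\right|^2\left(s\,p_l+(1-s)\,p_k\right)\dd y
=J_s\int_\R\Tr\sigma_t\left[s\,F^\dag F+(1-s)\,FF^\dag\right]\dd y\;.
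\end{equation}
The last integral equals $t$ plus the expression minimized in \eqref{eq:defV}, hence $J_s\ge1/(V_s+t)$.
We integrate \eqref{eq:dB} from $t$ to $t'>t$ and use $N(X+\sqrt{t'}\,G|Q)\le\E X^2+t'$:
\begin{equation}
\ln N(X|Q)\le\ln N\left(\left.X+\sqrt t\,G\right|Q\right)\le\ln\left(\E X^2+t'\right)-\int_0^1\ln\frac{V_s+t'}{V_s+t}\,\dd s\;.
\end{equation}
The claim follows for $t'\to\infty$ and $t\to0$.

In general, let $P_j$ be finite-rank projectors increasing to the identity, and let $Q_j$ be the output of the channel $\omega\mapsto P_j\omega P_j\oplus\Tr[(1-P_j)\,\omega]$.
The estimators $P_jOP_j\oplus0$ show that $\limsup_jV_s(X|Q_j)\le V_s(X|Q)$.
Since $N(X|Q)\le N(X|Q_j)$ and $V_s(X|Q_j)\le\E X^2$, Fatou's lemma gives \eqref{eq:maxent}.
\end{proof}
\end{prop}

From now on we parametrize the ordering by $\xi\in\R$, with
\begin{equation}
s=\frac{1+u}{2}\;,\qquad u=\tanh\pi\xi\;,\qquad\av{F}=\int_0^1F\,\dd s=\frac\pi2\int_\R\frac{F(\xi)\,\dd\xi}{\cosh^2\pi\xi}\;.
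\end{equation}
For $0\le\theta\le\infty$ and $\tau=\tanh\pi\theta$ we define the kernel
\begin{equation}\label{eq:K}
K_\theta(\xi)=\frac{(1-u^2)\,\tau^2}{1-u^2\tau^2}=\frac{\sinh^2\pi\theta}{\sinh^2\pi\theta+\cosh^2\pi\xi}\;,\qquad K_\infty=1\;.
\end{equation}

\begin{lem}[Schmidt representation]\label{lem:schmidt}
For any measured pair in $\R$ there are square-summable families $a_j,\,b_j\ge0$ and parameters $0\le\theta_j\le\infty$ such that
\begin{equation}\label{eq:NK}
\ln N(X|B)\le\av{\ln\sum\nolimits_ja_j^2\,K_{\theta_j}}\;,\qquad\ln N(Y|A)\le\av{\ln\sum\nolimits_jb_j^2\,K_{\theta_j}}\;,
\end{equation}
\begin{equation}\label{eq:VK}
\E(X+Y)^2\ge\sum_j\left(a_j^2+b_j^2-\frac{2\,a_j\,b_j}{\cosh\pi\theta_j}\right)\;.
\end{equation}
\begin{proof}
We make the measurements projective and regard $X$ and $Y$ as self-adjoint operators.
After enlarging the spaces, we can write $\psi=\sum_k\sqrt{p_k}\,|k\rangle|k\rangle$ with complete orthonormal bases, where some $p_k$ may vanish.
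The index $j$ runs over the ordered pairs $(l,k)$ with $m_{lk}=(p_k+p_l)/2>0$.
The basis vectors with $p_k>0$ lie in the domains of $X$ and $Y$, so for these pairs $X_{lk}=\langle l|X|k\rangle$ and $Y_{lk}=\langle k|Y|l\rangle$ are well defined, and exchanging the indices conjugates them.
Set
\begin{equation}
a_{lk}=\sqrt{m_{lk}}\left|X_{lk}\right|\;,\qquad b_{lk}=\sqrt{m_{lk}}\left|Y_{lk}\right|\;,\qquad\tau_{lk}=\frac{p_k-p_l}{p_k+p_l}\;,
\end{equation}
and $\tanh\pi\theta_{lk}=|\tau_{lk}|$.
Then $\sum a_{lk}^2=\E X^2$, $\sum b_{lk}^2=\E Y^2$ and $\sqrt{p_kp_l}=m_{lk}/\cosh\pi\theta_{lk}$.
Expanding
\begin{equation}
\E(X+Y)^2=\sum_{l,k}\left|\sqrt{p_k}\,X_{lk}+\sqrt{p_l}\,Y_{lk}\right|^2
\end{equation}
gives \eqref{eq:VK}.

For an operator $O$ on $B$ with $O_{lk}=\langle k|O|l\rangle$, the expression in \eqref{eq:defV} is
\begin{align}
&s\left\|(X-O)\psi\right\|^2+(1-s)\left\|(X-O^\dag)\psi\right\|^2\nonumber\\
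&=\sum_{l,k}\left(s\left|\sqrt{p_k}\,X_{lk}-\sqrt{p_l}\,O_{lk}\right|^2+(1-s)\left|\sqrt{p_l}\,X_{lk}-\sqrt{p_k}\,O_{lk}\right|^2\right)\;.
\end{align}
The minimum of the term $(l,k)$ over $O_{lk}$ is
\begin{equation}
\left|X_{lk}\right|^2\frac{s(1-s)(p_k-p_l)^2}{s\,p_l+(1-s)\,p_k}=a_{lk}^2\,\frac{(1-u^2)\,\tau_{lk}^2}{1-u\,\tau_{lk}}\;,
\end{equation}
and its average with the minimum of the term $(k,l)$ is $a_{lk}^2K_{\theta_{lk}}$.
We choose the minimizing entries on an increasing sequence of finite sets of pairs, and zero elsewhere.
This proves $V_s(X|B)\le\sum_ja_j^2K_{\theta_j}$, and Proposition \ref{prop:maxent} gives the first bound in \eqref{eq:NK}.
The second is symmetric.
\end{proof}
\end{lem}

Quantum Gaussian states saturate all three bounds at once.
\begin{defn}[Gaussian pair]
Let $a_j,\,b_j>0$ and $0<\theta_j<\infty$ for $j=1,\ldots,m$.
Let $A$ and $B$ consist of $m$ bosonic modes each, with positions $q_j$ and $q_j'$.
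Let the wavefunction $\psi$ be the square root of the centered Gaussian density under which the pairs $(q_j,q_j')$ are independent, with unit variances and covariance $-1/\cosh\pi\theta_j$.
We call the measured pair $X=\sum_ja_j\,q_j$, $Y=\sum_jb_j\,q_j'$ a \emph{Gaussian pair}.
\end{defn}

\begin{lem}\label{lem:gauss}
For a Gaussian pair, $X+Y$ is a centered Gaussian variable, and \eqref{eq:NK} and \eqref{eq:VK} hold with equality for the parameters that define the pair.
\begin{proof}
Only the claim on \eqref{eq:NK} needs a proof.
The state of $A$ is Gaussian.
Its positions have the identity as covariance matrix and are uncorrelated with its momenta, whose covariance matrix is $\Theta/4$ with $\Theta=\mathrm{diag}(\coth^2\pi\theta_j)$.
A mode with symplectic eigenvalue $\nu=\sqrt t/2$ has entropy \cite{serafini}
\begin{equation}
\left(\nu+\tfrac12\right)\ln\left(\nu+\tfrac12\right)-\left(\nu-\tfrac12\right)\ln\left(\nu-\tfrac12\right)=\frac12\av{\ln\frac{t-u^2}{1-u^2}}\;,
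\end{equation}
where the equality holds because both sides vanish at $t=1$ and have derivative $\operatorname{arcoth}(\sqrt t)/(2\sqrt t)$.
Hence $S(B)=S(A)=\frac12\av{\ln\det\frac{\Theta-u^2}{1-u^2}}$.

We rotate the modes of $A$ so that $X/\|a\|$ is the first position.
Given $X$, the other $m-1$ modes are in a Gaussian state of the same form, with $\Theta$ replaced by its compression $\Theta'$ to $a^\perp$.
Their joint state with $B$ is pure, so the entropy of $B$ given $X$ is $\frac12\av{\ln\det\frac{\Theta'-u^2}{1-u^2}}$.
From \eqref{eq:defS} and Cramer's rule,
\begin{equation}
\ln N(X|B)=\av{\ln\left(\|a\|^2(1-u^2)\,\frac{\det(\Theta'-u^2)}{\det(\Theta-u^2)}\right)}=\av{\ln\sum_j\frac{a_j^2\,(1-u^2)}{\coth^2\pi\theta_j-u^2}}\;,
\end{equation}
which is the claim for $X$. The same argument applies to $Y$.
\end{proof}
\end{lem}

\section{The variance inequality with shared entanglement}\label{sec:var}
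It remains to optimize over the parameters $a_j$, $b_j$ and $\theta_j$.
We do so with two explicit weights.
Let $\frac12<\lambda<1$ and $\kappa=1/(4\lambda-2)>\frac12$, so that
\begin{equation}\label{eq:kappa}
2\lambda\kappa=\kappa+\tfrac12\;,\qquad2(1-\lambda)\kappa=\kappa-\tfrac12\;.
\end{equation}
For $p>0$ the function $\Gamma_p(\zeta)=\Gamma(p+i\zeta)\,\Gamma(p-i\zeta)$ is even and positive on the real axis.
With $g=\Gamma(\kappa+\frac12)^2$ we define
\begin{equation}
\varphi=\frac{\Gamma_{\kappa+\frac12}}{g}\;,\qquad f_X=\frac{\kappa\,\Gamma_\kappa}{g}\;,\qquad f_Y=\frac{\kappa\,g}{\Gamma_{\kappa+1}}\;,
\end{equation}
and the weights and the measure on $(0,\infty)$
\begin{equation}
w_{X,Y}(\xi)=\frac2\pi\,f_{X,Y}(\xi)\cosh\pi\xi\;,\qquad\dd\mu(\theta)=2\pi\lambda(1-\lambda)\,\frac{\cosh\pi\theta}{\sinh^2\pi\theta}\,\dd\theta\;.
\end{equation}

\begin{lem}[optimal weights]\label{lem:weights}
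We have $\av{w_X}=\av{w_Y}=1$, and for $0\le\theta<\infty$ and $\xi\in\R$,
\begin{equation}\label{eq:dual}
\av{w_XK_\theta}=1-\frac{\varphi(\theta)}{\cosh\pi\theta}\;,\qquad\av{w_YK_\theta}=1-\frac{1}{\varphi(\theta)\cosh\pi\theta}\;,
\end{equation}
\begin{equation}\label{eq:primal}
\int_0^\infty\frac{K_\theta(\xi)}{\varphi(\theta)}\,\dd\mu(\theta)=\frac{\lambda}{w_X(\xi)}\;,\qquad\int_0^\infty K_\theta(\xi)\,\varphi(\theta)\,\dd\mu(\theta)=\frac{1-\lambda}{w_Y(\xi)}\;.
\end{equation}
\begin{proof}
Let $\mathcal{P}F(\theta)=\int_\R F(\xi)\,\dd\xi/\cosh\pi(\xi-\theta)$.
Let $p>\frac12$, and let $F$ be either $\Gamma_p$ or $1/\Gamma_p$.
Then $F$ is holomorphic near the strip $|\mathrm{Im}\,\zeta|\le\frac12$.
It is $o(e^{\pi|\mathrm{Re}\,\zeta|})$ there, since Stirling's formula shows that $|\Gamma_p(\zeta)|$ is of order $|\mathrm{Re}\,\zeta|^{2p-1}e^{-\pi|\mathrm{Re}\,\zeta|}$.
Integrating $F(\zeta)/\sinh\pi(\zeta-\theta)$ around the strip gives
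\begin{equation}
F(\theta)=\int_\R\frac{\mathrm{Re}\,F(\xi+\frac i2)}{\cosh\pi(\xi-\theta)}\,\dd\xi\;.
\end{equation}
From $\Gamma(z+1)=z\,\Gamma(z)$ we have
\begin{equation}
\Gamma_p\left(\xi+\tfrac i2\right)=\left(p-\tfrac12-i\xi\right)\Gamma_{p-\frac12}(\xi)=\frac{\Gamma_{p+\frac12}(\xi)}{p-\frac12+i\xi}\;,
\end{equation}
and therefore
\begin{equation}
\Gamma_p=\left(p-\tfrac12\right)\mathcal{P}\,\Gamma_{p-\frac12}\;,\qquad\frac1{\Gamma_p}=\left(p-\tfrac12\right)\mathcal{P}\,\frac{1}{\Gamma_{p+\frac12}}\;.
\end{equation}
We use both identities with $p=\kappa+\frac12$, the second with $p=\kappa$ and the first with $p=\kappa+1$.
With \eqref{eq:kappa}, they read
\begin{equation}\label{eq:four}
\mathcal{P}f_X=\varphi\;,\qquad\mathcal{P}f_Y=\frac1\varphi\;,\qquad\mathcal{P}\frac1\varphi=\frac{1}{2(1-\lambda)f_X}\;,\qquad\mathcal{P}\varphi=\frac{1}{2\lambda f_Y}\;.
\end{equation}

On even functions, $\mathcal{P}$ has the symmetric kernel $\frac{\cosh\pi\theta\cosh\pi\xi}{\sinh^2\pi\theta+\cosh^2\pi\xi}$.
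Comparing with \eqref{eq:K}, we get for each function $F$ to which $\mathcal{P}$ is applied in \eqref{eq:four}
\begin{equation}
\int_\R\frac{K_\theta(\xi)\,F(\xi)}{\cosh\pi\xi}\,\dd\xi=\mathcal{P}F(0)-\frac{\mathcal{P}F(\theta)}{\cosh\pi\theta}\;,
\end{equation}
\begin{equation}
\int_0^\infty K_\theta(\xi)\,F(\theta)\,\dd\mu(\theta)=\pi\lambda(1-\lambda)\,\frac{\mathcal{P}F(\xi)}{\cosh\pi\xi}\;.
\end{equation}
The claims follow from \eqref{eq:four}, $\varphi(0)=1$ and $\av{w_{X,Y}}=\mathcal{P}f_{X,Y}(0)$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:logw}
The averages $\av{\ln w_X}$ and $\av{\ln w_Y}$ are continuous in $\lambda$, stay bounded for $\lambda\to1$, tend to $\ln\frac e\pi$ for $\lambda\to\frac12$, and satisfy
\begin{equation}\label{eq:logw}
\lambda\av{\ln w_X}+(1-\lambda)\av{\ln w_Y}=-\Delta(\lambda)\;.
\end{equation}
\begin{proof}
For $p>0$ let $\Lambda(p)=\av{\ln|\Gamma(p+i\xi)|}$.
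Integrating $\ln\Gamma(z)/\cos^2\pi(z-p)$ around the strip $p\le\mathrm{Re}\,z\le p+1$ gives $\Lambda(p+1)-\Lambda(p)=\Psi(p+\frac12)$.
Moreover,
\begin{equation}
0\le\ln\frac{\Gamma(p)}{|\Gamma(p+i\xi)|}=\frac12\sum_{k=0}^\infty\ln\left(1+\frac{\xi^2}{(p+k)^2}\right)\le\frac{\xi^2\,\Psi'(p)}{2}\;,
\end{equation}
hence $\Lambda(p)=\ln\Gamma(p)+o(1)$ for $p\to\infty$.
It follows that
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\left(p-\tfrac12\right)\left(\Psi\left(p+\tfrac12\right)-1\right)+\frac12\ln\frac{2\pi}{e}\;,
\end{equation}
since the right-hand side has the same recursion and the same asymptotics, so that the difference is periodic and vanishes at infinity.

From $\av{\ln\cosh\pi\xi}=-\frac12\int_0^1\ln(1-u^2)\,\dd u=\ln\frac e2$ we get
\begin{equation}
\av{\ln w_X}=\ln\frac{e\,\kappa}{\pi g}+2\Lambda(\kappa)\;,\qquad\av{\ln w_Y}=\ln\frac{e\,\kappa\,g}{\pi}-2\Lambda(\kappa+1)\;.
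\end{equation}
This gives the continuity and the two limiting behaviors.
By \eqref{eq:kappa} and the recursion, the left-hand side of \eqref{eq:logw} is
\begin{equation}
\ln\frac{e\,\kappa}{\pi}+\frac1\kappa\left(\Lambda(\kappa)-\left(\kappa-\tfrac12\right)\Psi\left(\kappa+\tfrac12\right)-\ln\Gamma\left(\kappa+\tfrac12\right)\right)\;,
\end{equation}
which equals $-\Delta(\lambda)$ by \eqref{eq:Lambda}.
\end{proof}
\end{lem}

\begin{thm}[variance inequality]\label{thm:var}
For any measured pair in $\R$ and any $0<\lambda<1$,
\begin{equation}\label{eq:var}
\Var(X+Y)\ge e^{c(\lambda)}\,N(X|B)^\lambda\,N(Y|A)^{1-\lambda}\;.
\end{equation}
\begin{proof}
By symmetry and continuity we can take $\lambda>\frac12$, and by translating $X$ we can take $\E(X+Y)=0$.
From $2ab\le\varphi a^2+b^2/\varphi$ and \eqref{eq:dual},
\begin{equation}\label{eq:point}
a^2+b^2-\frac{2ab}{\cosh\pi\theta}\ge a^2\av{w_XK_\theta}+b^2\av{w_YK_\theta}\;,
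\end{equation}
with equality if $b=\varphi(\theta)\,a$.
For $\theta=\infty$ the two sides are equal, since $\av{w_X}=\av{w_Y}=1$.
Let $v_X=\sum_ja_j^2K_{\theta_j}$ and $v_Y=\sum_jb_j^2K_{\theta_j}$.
Lemma \ref{lem:schmidt} and Jensen's inequality give
\begin{equation}
\Var(X+Y)\ge\av{w_Xv_X}+\av{w_Yv_Y}\ge e^{\av{\ln w_X}}N(X|B)+e^{\av{\ln w_Y}}N(Y|A)\;.
\end{equation}
We conclude with $x+y\ge e^{h(\lambda)}x^\lambda y^{1-\lambda}$ and \eqref{eq:logw}.
\end{proof}
\end{thm}

\begin{prop}[optimal Gaussian pairs]\label{prop:opt}
For any $0<\lambda<1$ there are $x_\lambda,\,y_\lambda>0$ with $e^{c(\lambda)}x_\lambda^\lambda\,y_\lambda^{1-\lambda}=1$ and a sequence of Gaussian pairs with
\begin{equation}
\Var(X+Y)=1\;,\qquad N(X|B)\to x_\lambda\;,\qquad N(Y|A)\to y_\lambda\;.
\end{equation}
The ratio $y_\lambda/x_\lambda$ takes every value in $(0,\infty)$, and $x_{1/2}=y_{1/2}=\frac{\pi}{2e}$.
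\begin{proof}
Let $\lambda>\frac12$, $x_\lambda=\lambda\,e^{-\av{\ln w_X}}$ and $y_\lambda=(1-\lambda)\,e^{-\av{\ln w_Y}}$.
The required relation between them is \eqref{eq:logw}.

To a finitely supported measure $\tilde\mu=\sum_jm_j\,\delta_{\theta_j}$ on $(0,\infty)$ we associate the Gaussian pair with $a_j^2=m_j/\varphi(\theta_j)$ and $b_j^2=m_j\,\varphi(\theta_j)$.
Then $v_X=\int K_\theta\,\varphi^{-1}\dd\tilde\mu$ and $v_Y=\int K_\theta\,\varphi\,\dd\tilde\mu$.
By Lemma \ref{lem:gauss} and the equality case of \eqref{eq:point},
\begin{equation}\label{eq:three}
\ln N(X|B)=\av{\ln v_X},\quad\ln N(Y|A)=\av{\ln v_Y},\quad\Var(X+Y)=\av{w_Xv_X+w_Yv_Y}.
\end{equation}
We take for $\tilde\mu$ the Riemann sums of the restriction of $\mu$ to $[1/r,r]$, with $r>1$.
On this interval $K_\theta(\xi)\cosh^2\pi\xi$ lies between two positive constants independent of $\xi$.
By dominated convergence, the averages in \eqref{eq:three} tend to those of the restricted measure.
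For $r\to\infty$, \eqref{eq:primal} shows that $v_X$ increases to $\lambda/w_X$ and $v_Y$ to $(1-\lambda)/w_Y$.
By monotone convergence, the three averages tend to $\ln x_\lambda$, $\ln y_\lambda$ and $1$.
A diagonal sequence, rescaled by factors tending to $1$, has the required properties.

By Lemma \ref{lem:logw}, $y_\lambda/x_\lambda$ is continuous and tends to $0$ for $\lambda\to1$, while both $x_\lambda$ and $y_\lambda$ tend to $\frac\pi{2e}$ for $\lambda\to\frac12$.
A further diagonal sequence covers $\lambda=\frac12$, and exchanging the parties covers $\lambda<\frac12$.
\end{proof}
\end{prop}

Conditioning on outcomes of local measurements turns a measured pair into another measured pair.
This gives the form of the variance inequality that we will use.
\begin{cor}\label{cor:cond}
Let $(X,Y)$ be a measured pair in $\R^n$.
Suppose that the measurement on $A$ has a further outcome $U$, and the measurement on $B$ a further outcome $U'$.
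Then, for $0<\lambda<1$,
\begin{equation}\label{eq:cond}
\lambda\,S(X|UB)+(1-\lambda)\,S(Y|U'A)+\frac n2\,c(\lambda)\le\frac n2\ln\left(\frac{2\pi e}{n}\mmse(X+Y|UU')\right)\;.
\end{equation}
\begin{proof}
If $U$ and $U'$ are trivial, we apply \eqref{eq:var} to each component and use $S(X|B)\le\sum_iS(X_i|B)$, its analogue for $Y$, and the concavity of the logarithm.

Let $U$ and $U'$ take finitely many values.
We make the measurements projective, and call $P_k$ and $P'_l$ the projectors of the events $U=k$ and $U'=l$.
After normalization, each nonzero vector $(P_k\otimes P'_l)\,\psi$ defines a measured pair with the conditional distribution of $(X,Y)$; its entanglement entropy is finite because local measurements do not increase it on average.
The measurement $\{P_l'\}$ with recorded outcome is a channel on $B$.
Hence, by data processing, $S(X|UB)$ is at most the average of $S(X|B)$ over these pairs, and the same holds for $S(Y|U'A)$.
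We apply the previous case to each pair and use again the concavity of the logarithm.

In general, we replace $U$ and $U'$ by finite quantizations, which cannot decrease the left-hand side of \eqref{eq:cond}.
As the quantizations are refined, the mean square errors tend to $\mmse(X+Y|UU')$ by martingale convergence.
\end{proof}
\end{cor}

\section{The Entropy Power Inequality with shared entanglement}\label{sec:EPI}
\begin{thm}[Entropy Power Inequality with shared entanglement]\label{thm:EPI}
Let $ABM$ be in a pure state with $S(A)$ and $S(B)$ finite.
Let $X$, $Y$ and $Z$ be the outcomes of measurements on $A$, $B$ and $M$, respectively, where $X$ and $Y$ take values in $\R^n$ and have finite second moments.
Then, for any $0<\lambda<1$,
\begin{equation}\label{eq:EPIlin}
S(X+Y|Z)\ge\lambda\,S(X|BM)+(1-\lambda)\,S(Y|AM)+\frac n2\,c(\lambda)\;,
\end{equation}
where the conditioning systems on the right-hand side are not measured.
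Consequently,
\begin{equation}\label{eq:EPI}
N(X+Y|Z)\ge\Phi\left(N(X|BM),\,N(Y|AM)\right)\ge\frac e\pi\left(N(X|BM)+N(Y|AM)\right)\;.
\end{equation}
\begin{proof}
The bound \eqref{eq:EPI} follows from \eqref{eq:EPIlin} and \eqref{eq:Phi}.
We first prove \eqref{eq:EPIlin} with $M$ and $Z$ trivial.
We call $\mathcal{S}$ its right-hand side, which we can assume finite.

Fix $\gamma>0$, $\varepsilon>0$ and a positive integer $k$.
Taking $n$ copies of a pair from Proposition \ref{prop:opt}, we get a measured pair $(\tilde X,\tilde Y)$ in $\R^n$ on systems $\tilde A\tilde B$ such that $\tilde X+\tilde Y$ is standard normal and
\begin{equation}\label{eq:noise}
\lambda\,S(\tilde X|\tilde B)+(1-\lambda)\,S(\tilde Y|\tilde A)+\frac n2\,c(\lambda)\ge\frac n2\ln(2\pi e)-\varepsilon\;.
\end{equation}
We give the parties $k$ independent copies $(\tilde X_j,\tilde Y_j)$ of this pair, and call $\bar A$ and $\bar B$ their total systems, which are in a pure state.
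The parties can locally compute
\begin{equation}
U_j=\tilde X_j+\sqrt{\frac\gamma k}\,X\;,\qquad U_j'=\tilde Y_j+\sqrt{\frac\gamma k}\,Y\;,\qquad j=1,\ldots,k\;.
\end{equation}
The map from $(\tilde X_1,\ldots,\tilde X_k,X)$ to $(U_1,\ldots,U_k,X)$ has unit determinant, so the chain rule gives
\begin{equation}\label{eq:chain}
S(X|B)+k\,S(\tilde X|\tilde B)=\sum_{j=1}^kS\left(U_j\left|U_{<j}\bar B\right.\right)+S\left(X\left|U_{\le k}\bar B\right.\right)\;,
\end{equation}
and similarly for the other party.

Let $\Sigma=X+Y$ and $m(t)=\mmse(\Sigma|\sqrt t\,\Sigma+G)$, which is bounded and nonincreasing.
Each $U_j+U_j'$ is $\sqrt{\gamma/k}\,\Sigma$ plus an independent standard normal vector.
Using only the total of the previous sums as observation, we get
\begin{equation}\label{eq:mm}
\mmse\left(U_j+U_j'\left|U_{<j}U'_{<j}\right.\right)\le n+\frac\gamma k\,m\left(\frac{(j-1)\gamma}{k}\right)\;,\qquad\mmse\left(\Sigma\left|U_{\le k}U'_{\le k}\right.\right)\le\frac n\gamma\;.
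\end{equation}
We apply Corollary \ref{cor:cond} to each of the $k+1$ terms of \eqref{eq:chain} together with its counterpart for the other party, and sum.
With \eqref{eq:noise}, \eqref{eq:mm} and $\ln(1+x)\le x$, this yields
\begin{equation}
\mathcal{S}\le k\,\varepsilon+\frac{\gamma}{2k}\sum_{j=1}^km\left(\frac{(j-1)\gamma}{k}\right)+\frac n2\ln\frac{2\pi e}{\gamma}\;.
\end{equation}
We let first $\varepsilon\to0$ and then $k\to\infty$.
The identity $\frac12\int_0^\gamma m(t)\,\dd t=I(\Sigma:\sqrt\gamma\,\Sigma+G)$, valid for any $\Sigma$ with finite second moment \cite{gsv}, gives
\begin{equation}
\mathcal{S}\le I\left(\Sigma:\sqrt\gamma\,\Sigma+G\right)+\frac n2\ln\frac{2\pi e}{\gamma}=S\left(\Sigma+\frac{G}{\sqrt\gamma}\right)\;.
\end{equation}
The entropy is upper semicontinuous under weak convergence with convergent second moments, because the relative entropy with respect to a Gaussian is lower semicontinuous.
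Therefore $\gamma\to\infty$ gives $\mathcal{S}\le S(X+Y)$.

Now let $M$ be arbitrary, and let $Z$ take finitely many values.
We refine its measurement to one with countably many rank-one elements and outcome $Z'$.
Given $Z'$, the state of $AB$ is pure, and has finite entanglement entropy by concavity.
The case already proven gives
\begin{equation}
S(X+Y|Z)\ge S(X+Y|Z')\ge\lambda\,S(X|Z'B)+(1-\lambda)\,S(Y|Z'A)+\frac n2\,c(\lambda)\;,
\end{equation}
and \eqref{eq:EPIlin} follows by data processing.
For a general $Z$, we use that $I(X+Y:Z)$ is the supremum over the finite quantizations of $Z$.
\end{proof}
\end{thm}

\begin{thm}[optimality]\label{thm:opt}
For any $n$ and any $x,\,y>0$ there is a sequence of measured pairs in $\R^n$, each made of $n$ copies of a Gaussian pair, such that
\begin{equation}
N(X|B)\to x\;,\qquad N(Y|A)\to y\;,\qquad N(X+Y)=\Phi(x,y)\;.
\end{equation}
Moreover, neither $c(\lambda)$ in \eqref{eq:EPIlin}, for any $\lambda$, nor $e/\pi$ in \eqref{eq:EPI} can be increased.
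\begin{proof}
By Proposition \ref{prop:opt}, $(x,y)=(t\,x_\lambda,\,t\,y_\lambda)$ for some $\lambda$ and some $t>0$.
We multiply the corresponding pairs by $\sqrt t$ and take $n$ copies.
Then $N(X+Y)=t=e^{c(\lambda)}x^\lambda y^{1-\lambda}\le\Phi(x,y)$, and the reverse inequality follows from Theorem \ref{thm:EPI} and the continuity of $\Phi$.
The sequence with parameter $\lambda$ saturates \eqref{eq:EPIlin} in the limit, and the one with $\lambda=\frac12$ saturates both inequalities in \eqref{eq:EPI}.
\end{proof}
\end{thm}

\begin{rem}\label{rem:M}
The outcome $Z$ cannot be replaced by $M$ on the left-hand side of \eqref{eq:EPI}.
Let $A$, $B$ and $M$ be single modes whose wavefunction is the square root of a centered Gaussian density with unit variances and all covariances equal to $r>-\frac12$.
Let $X$ and $Y$ be the positions of $A$ and $B$.
Then $S(X|BM)=S(Y|AM)=S(X)-S(A)$.
The mode with position $X-Y$ factorizes, so $S(X+Y|M)=S(X+Y)-S(M)$.
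Since $S(M)=S(A)$, we get $N(X+Y|M)=(2+2r)\,N(X|BM)$, and $2+2r<2e/\pi$ for $r$ close to $-\frac12$.
\end{rem}

\section{The Gaussian CEO problem with shared entanglement}\label{sec:CEO}
Let the signal $T$ and the noises $W_1$ and $W_2$ be independent centered white Gaussian vectors in $\R^n$, whose components have variances $1/\beta_0$, $1/\beta_1$ and $1/\beta_2$, respectively.
Encoder $i$ observes $Y_i=T+W_i$.
The two encoders and the decoder hold the systems $A$, $B$ and $M$ of a state independent of the signal and the noises, whose dimension is finite but unrestricted.
Encoder $i$ performs a measurement that depends on $Y_i$ and has at most $e^{nR_i}$ outcomes, and sends the outcome $J_i$ to the decoder.
The decoder obtains the estimate $\hat T$ with a measurement on $M$ that depends on $J_1$ and $J_2$.
The distortion is $\E\|T-\hat T\|^2/n$, and cannot be smaller than
\begin{equation}
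D_0=\frac{1}{\beta_0+\beta_1+\beta_2}\;.
\end{equation}
We call $\mathcal{R}^E(D)$ the set of the pairs $R_1,\,R_2\ge0$ such that for any $\varepsilon>0$ some code has rates at most $R_i+\varepsilon$ and distortion at most $D+\varepsilon$.
We call $\mathcal{R}^C(D)$ the same set for codes without a shared state.
The minima of $\lambda R_1+(1-\lambda)R_2$ over the two sets are denoted by $R^E_\lambda(D)$ and $R^C_\lambda(D)$.

Given a function $F$, let $\mathcal{R}_F(D)$ be the set of the pairs $R_1,\,R_2\ge0$ for which there exist $r_1,\,r_2\ge0$ with
\begin{align}
\frac1{D_0}-\frac1D&\ge F\left(\beta_1e^{-2r_1},\,\beta_2e^{-2r_2}\right)\;,\label{eq:R0}\\
R_1&\ge r_1-\frac12\ln\left[D\left(\beta_0+\beta_2-\beta_2e^{-2r_2}\right)\right]\;,\label{eq:R1}\\
R_2&\ge r_2-\frac12\ln\left[D\left(\beta_0+\beta_1-\beta_1e^{-2r_1}\right)\right]\;,\label{eq:R2}\\
R_1+R_2&\ge r_1+r_2-\frac12\ln\left(D\beta_0\right)\;.\label{eq:R12}
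\end{align}
For $D_0<D<1/\beta_0$, the classical region $\mathcal{R}^C(D)$ is $\mathcal{R}_F(D)$ with $F(x,y)=x+y$ \cite{oohama,ptr}, \cite[Chapter 12]{egk}.

\begin{thm}[CEO problem with shared entanglement]\label{thm:CEO}
For any $D_0<D<1/\beta_0$,
\begin{equation}\label{eq:outer}
\mathcal{R}^E(D)\subseteq\mathcal{R}_\Phi(D)\;.
\end{equation}
In particular, if $(R_1,R_2)\in\mathcal{R}^E(D)$, then
\begin{equation}\label{eq:shift}
\left(R_1+\frac12\ln\frac\pi e\,,\;R_2+\frac12\ln\frac\pi e\right)\in\mathcal{R}^C(D)\;.
\end{equation}
Moreover, for any $0<\lambda<1$,
\begin{equation}\label{eq:limit}
\lim_{D\to D_0^+}\left(R^C_\lambda(D)-R^E_\lambda(D)\right)=\frac{\Delta(\lambda)}{2}\;,
\end{equation}
and entanglement between the two encoders alone suffices to achieve this limit.
\end{thm}

\subsection{The outer bound}
We prove \eqref{eq:outer} and \eqref{eq:shift}.
The argument is that of \cite{oohama,ptr}, with Theorem \ref{thm:EPI} replacing the step that uses conditional independence.

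Consider a code with rates $R_i$ and distortion at most $D$.
We give a purification of the shared state to the decoder, so that $ABM$ is pure.
Define
\begin{equation}
n\,r_1=I(Y_1:J_1|TBM)\;,\qquad n\,r_2=I(Y_2:J_2|TAM)\;,
\end{equation}
where $r_i$ is computed when only encoder $i$ has measured.
Since $BM$ is independent of $(T,Y_1)$ and $AM$ of $(T,Y_2)$,
\begin{equation}\label{eq:Nr}
N(\beta_1Y_1|TJ_1BM)=\beta_1e^{-2r_1}\;,\qquad N(\beta_2Y_2|TJ_2AM)=\beta_2e^{-2r_2}\;.
\end{equation}
Given $T$, the message $J_2$ is obtained from $B$ by a channel.
Hence $nr_1\le S(J_1|TBM)\le S(J_1|TJ_2M)$, and similarly $nr_2\le S(J_2|TM)$.
Therefore
\begin{align}
n\,R_1&\ge S(J_1|J_2M)\ge n\,r_1+I(T:J_1J_2M)-I(T:J_2M)\;,\label{eq:rate1}\\
n\,R_2&\ge S(J_2|M)\ge n\,r_2+I(T:J_2M)\;.\label{eq:rate2}
\end{align}
Moreover, $I(T:J_1J_2M)\ge I(T:\hat T)\ge-\frac n2\ln(D\beta_0)$.
Summing \eqref{eq:rate1} and \eqref{eq:rate2} gives \eqref{eq:R12}.

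We now consider two choices of a statistic $\Sigma$, a number $\beta$ and a conditioning system $Q$:
\begin{align}
&\text{(a)}\quad\Sigma=\beta_2Y_2\;,&&\beta=\beta_0+\beta_2\;,&&Q=J_2AM\;;\nonumber\\
&\text{(b)}\quad\Sigma=\beta_1Y_1+\beta_2Y_2\;,&&\beta=1/D_0\;,&&Q=J_1J_2\hat T\;.
\end{align}
In both cases $T=\Sigma/\beta+G/\sqrt\beta$, with $G$ independent of $\Sigma$ and $Q$.
The entropies below are finite, since $I(TY_1Y_2:Q)\le n(R_1+R_2)$.
From \eqref{eq:DPG} we have $N(T|Q)\ge N(\Sigma|Q)/\beta^2+1/\beta$, and from the chain rule $N(\Sigma|Q)/\beta=N(T|Q)\,N(\Sigma|TQ)$.
Together they give
\begin{equation}\label{eq:oohama}
\frac{1}{N(T|Q)}+N(\Sigma|TQ)\le\beta\;.
\end{equation}

In case (a), \eqref{eq:oohama} and \eqref{eq:Nr} imply
\begin{equation}
I(T:J_2M)\le I(T:J_2AM)\le\frac n2\ln\frac{\beta_0+\beta_2-\beta_2e^{-2r_2}}{\beta_0}\;.
\end{equation}
With \eqref{eq:rate1} this proves \eqref{eq:R1}, and \eqref{eq:R2} is symmetric.

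In case (b) we have $N(T|Q)\le D$, so \eqref{eq:oohama} gives
\begin{equation}\label{eq:Nd}
N(\Sigma|TJ_1J_2\hat T)\le\frac1{D_0}-\frac1D\;.
\end{equation}
Fix the value of $T$.
Each encoder can now generate its own observation, hence $(Y_1,J_1)$ is the outcome of a measurement on $A$ and $(Y_2,J_2)$ of a measurement on $B$.
We make these measurements projective and project on given values of $J_1$ and $J_2$.
The result is a pure state of $ABM$ with marginals of finite rank.
On this state $Y_1$, $Y_2$ and $\hat T$ are outcomes of local measurements, with their correct conditional distribution.
We apply Theorem \ref{thm:EPI} with $Z=\hat T$, average over $T$, $J_1$ and $J_2$, and use data processing as in Corollary \ref{cor:cond}:
\begin{equation}
S(\Sigma|TJ_1J_2\hat T)\ge\lambda\,S(\beta_1Y_1|TJ_1BM)+(1-\lambda)\,S(\beta_2Y_2|TJ_2AM)+\frac n2\,c(\lambda)\;.
\end{equation}
This holds for every $\lambda$, so \eqref{eq:Nr} and \eqref{eq:Nd} give \eqref{eq:R0} with $F=\Phi$.

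Since $0\le r_i\le R_i$, the four inequalities pass to limits of codes along a subsequence, and \eqref{eq:outer} follows.
Finally, we add $\frac12\ln\frac\pi e$ to each $r_i$ and each $R_i$.
This preserves \eqref{eq:R1}--\eqref{eq:R12}, and by \eqref{eq:Phi} it makes \eqref{eq:R0} hold with $F(x,y)=x+y$.
This proves \eqref{eq:shift}.\qed

\subsection{Tightness at high resolution}
We will use Winter's measurement compression theorem \cite{winter,whbh} in the following form.
Let a finite-dimensional system $E$ be purified by $Q$, and let $U$ be the outcome of a measurement on $E$ with finitely many outcomes.
For any $\varepsilon>0$ and any large $n$, there are an independent seed $C$ with finitely many values, a measurement on $E^n$ depending on $C$ whose outcome $J$ takes at most $e^{n(I(U:Q)+\varepsilon)}$ values, and a function $\tilde U$ of $J$ and $C$, such that the states of $\tilde UQ^n$ and $U^nQ^n$ are $\varepsilon$-close in the trace norm.

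The next lemma adapts to our source the distributed version of this theorem by Atif, Heidari and Pradhan \cite{ahp}.
In its statement and in the rest of this section, $T$ and $Y_i$ denote single samples.
\begin{lem}\label{lem:ach}
Let $(X_1,X_2)$ be a Gaussian pair on $AB$, independent of the source, and let $U_i=\beta_iY_i+X_i$.
Then the rates
\begin{equation}\label{eq:ach}
R_1=S(U_1|U_2)-S(X_1|B)\;,\qquad R_2=S(U_2)-S(X_2|A)
\end{equation}
belong to $\mathcal{R}^E(D)$ for $D=\mmse(T|U_1U_2)$, and are achieved with $M$ trivial.
\begin{proof}
We have $R_1=I(U_1:Y_1B)-I(U_1:U_2)$ and $R_2=I(U_2:Y_2A)$.

We first reduce to finite systems.
We quantize each $U_i$ with finitely many intervals.
This does not increase $I(U_1:Y_1B)$ and $I(U_2:Y_2A)$, and changes $I(U_1:U_2)$ and $D$ arbitrarily little.
Next, we replace $Y_i$ in the definition of $U_i$ by a fine finite quantization, and $\psi$ by a normalized finite part of its Schmidt series.
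The states of $U_1Y_1B$, $U_2Y_2A$ and $TU_1U_2$ change arbitrarily little in the trace norm.
Since the alphabets of the $U_i$ are now fixed and finite, the mutual informations also change arbitrarily little \cite{af,winter2}, and so does the distortion of the estimator, which is bounded.

We apply the measurement compression theorem to each encoder, with independent seeds $C_1$ and $C_2$.
For the first encoder, $E$ consists of $A$ and the quantized $Y_1$, and $Q$ of $B$ and a purification of the quantized $Y_1$.
The measurement is diagonal in $Y_1$, hence $I(U_1:Q)=I(U_1:Y_1B)$.
Any extension of the state of $E^n$ is obtained from $Q^n$ by a channel.
We can therefore replace the two measurements one at a time, and the distribution of $(T^n,\tilde U_1,\tilde U_2)$ is $2\varepsilon$-close to that of $(T^n,U_1^n,U_2^n)$.
It follows that the distortion changes by $O(\sqrt\varepsilon)$ and that $I(\tilde U_1:\tilde U_2)\ge n\left(I(U_1:U_2)-O(\varepsilon)\right)-O(1)$.

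A local measurement does not affect the marginal of the other party, so $C_1$ is independent of $J_2C_2$ and $C_2$ of $J_1C_1$.
Hence
\begin{equation}
I(J_1:J_2|C_1C_2)=I(J_1C_1:J_2C_2)\ge I(\tilde U_1:\tilde U_2)\;,
\end{equation}
and $S(J_1|J_2C_1C_2)\le n\left(R_1+O(\varepsilon)\right)+O(1)$.
We repeat the scheme on many independent blocks, with seeds known to the decoder.
The second encoder sends its outcomes.
The first encoder sends a Slepian--Wolf hash of its outcomes at a rate slightly above $S(J_1|J_2C_1C_2)$ per block, from which the decoder recovers them with vanishing error probability \cite{sw}.
The estimates are bounded, so decoding errors add a vanishing distortion.
Finally, we fix the seeds to the values with the smallest distortion.
\end{proof}
\end{lem}

We can now prove \eqref{eq:limit}.
By symmetry, let $\lambda\ge\frac12$.
Set $d=1/D_0-1/D$ and
\begin{equation}
L(D)=\frac\lambda2\ln\frac{\beta_1}{D(\beta_0+\beta_2)}+\frac{1-\lambda}{2}\ln\frac{\beta_2(\beta_0+\beta_2)}{\beta_0}-\frac12\ln d\;.
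\end{equation}
The constraint \eqref{eq:R0} with $F=\Phi$ implies
\begin{equation}
2\lambda r_1+2(1-\lambda)r_2\ge c(\lambda)+\lambda\ln\beta_1+(1-\lambda)\ln\beta_2-\ln d\;,
\end{equation}
and with $F(x,y)=x+y$ it implies the same with $h$ in place of $c$.
Adding $2\lambda-1$ times \eqref{eq:R1} to $1-\lambda$ times \eqref{eq:R12}, we get
\begin{equation}\label{eq:lower}
R^E_\lambda(D)\ge L(D)+\frac{c(\lambda)}{2}\;,\qquad R^C_\lambda(D)\ge L(D)+\frac{h(\lambda)}{2}\;.
\end{equation}
The second bound is attained up to $o(1)$ for $d\to0$: we choose $\beta_1e^{-2r_1}=\lambda d$ and $\beta_2e^{-2r_2}=(1-\lambda)d$, and take equality in \eqref{eq:R1} and \eqref{eq:R12}.

For the first bound, fix a Gaussian pair $(X,Y)$ with $\Var(X+Y)=1$ and apply Lemma \ref{lem:ach} to $X_1=\sqrt d\,X$ and $X_2=\sqrt d\,Y$.
The estimator $D_0(U_1+U_2)$ has distortion $D_0+D_0^2\,d\le D$.
The variables $U_1$ and $U_2$ are jointly Gaussian, and for $d\to0$,
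\begin{equation}
N(U_1|U_2)\to\frac{\beta_1}{D_0(\beta_0+\beta_2)}\;,\qquad N(U_2)\to\frac{\beta_2(\beta_0+\beta_2)}{\beta_0}\;.
\end{equation}
Then \eqref{eq:ach} gives
\begin{equation}
\limsup_{D\to D_0^+}\left(R^E_\lambda(D)-L(D)\right)\le-\frac12\ln\left(N(X|B)^\lambda\,N(Y|A)^{1-\lambda}\right)\;.
\end{equation}
By Proposition \ref{prop:opt}, the right-hand side can be made arbitrarily close to $c(\lambda)/2$.
Hence both bounds in \eqref{eq:lower} are tight up to $o(1)$, and their difference is $\Delta(\lambda)/2$.
This completes the proof of Theorem \ref{thm:CEO}.\qed

\section{Conclusions}\label{sec:concl}
We have determined the optimal Entropy Power Inequality for the outcomes of two local measurements on a pure entangled state, assuming finite second moments and finite local entropies (Theorems \ref{thm:EPI} and \ref{thm:opt}).
Entanglement lowers the classical bound by a factor that is never below $e/\pi$, and quantum Gaussian states approach the optimum for any assigned conditional entropies.
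The inequality gives a converse theorem of the kind proposed in \cite{depalma} for the CEO problem with two entangled terminals, and this converse is tight in the limit of minimum distortion (Theorem \ref{thm:CEO}).

Two problems remain open.
The first is the exact rate region at a fixed distortion.
Our outer bound does not charge an encoder for the correlation between its message and the quantum system of the other encoder, whereas our codes pay for it, and this cost vanishes only at high resolution.
The second is the optimal inequality for three or more summands, where the Schmidt decomposition used in Lemma \ref{lem:schmidt} is not available.

\end{document}
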